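# How Much Regularization Does It Take to Learn Group Equivariance?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network can be steered towards a known symmetry by augmenting the data and penalizing the distance of the weights to the equivariant subspace. We ask whether weights that approach this subspace give a network that approaches equivariance. They need not. For a tanh CNN trained with cross-entropy, we show that for every penalty strength $\gamma$ and almost every initialization, the risk and the distance tend to zero while the equivariance error tends to infinity. We then determine how much regularization smooth networks with $L$ layers need in the worst case. Multiplying the penalty by the weight norm to the power $2L-3$ gives exponential convergence to equivariance, and no smaller power does. With weight decay $\lambda$ instead, the threshold for $\gamma$ is of order $\lambda^{-(L-3/2)}$.

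## I. Introduction

When a learning task has a symmetry, one would like the trained model to share it. One option is to confine the layers to a subspace $\mathcal E$ of equivariant maps [3]. Another is to leave them free and train on transformed copies of the data [4]. Nordenfors, Ohlsson and Flinth [2] showed that the two gradient flows agree on $\mathcal E$, but that $\mathcal E$ can be unstable for the second.

Between these options lies a penalty on the distance to $\mathcal E$. It was suggested by Elesedy and Zaidi [5], and versions of it are used in [6]–[8]. The usual justification is that the equivariance error is at most this distance times a factor depending on the size of the weights [7], [8]. For linear networks, Duan and Montúfar [9] compare augmentation, hard constraints and a penalty on the end-to-end matrix. For non-linear networks, Nordenfors and Flinth [1] proved that augmentation and a strong enough penalty make $\mathcal E$ an attractor. Their theorem assumes bounds on derivatives of the risk that are uniform in the weights.

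The penalty, however, does not limit growth *along* $\mathcal E$. Large equivariant weights may amplify small non-equivariant ones. This leads to our question: *when training attracts the weights to $\mathcal E$, does the network become equivariant, and if not, how much regularization is needed?*

We give three answers.

1. There is a tanh CNN for which every penalty strength drives the weights to $\mathcal E$ while the equivariance error diverges (Theorem 1). In particular, the uniform bounds in [1] cannot simply be dropped.
2. They can be dropped if the penalty grows with the weights, or is combined with weight decay in the right proportion. The network itself then becomes equivariant exponentially fast (Theorem 2).
3. The exponents in Theorem 2 are optimal for every non-trivial compact group, every depth and every non-affine activation in our class (Theorem 3).

That regularizers can be weakened by rescaling has been observed before. Liu, Cui and Chan [10] discuss this for weight decay in homogeneous networks, and Hajbi [11] exhibits transformations that defeat normalized equivariance penalties on feature maps. Our networks need no rescaling symmetry, and Theorem 1 shows that gradient flow finds the evasion by itself.

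Augmentation has also been combined with averaging over ensembles [12] or over a training run [13]. We consider only single networks, without averaging.

## II. Background

We use the framework of [1], [2], with biases written out. Throughout, $G$ is a compact group with Haar probability measure $\mu$. All representations (reps) are continuous, orthogonal and finite-dimensional, and we write $gx$ for the action of $g$ on $x$.

### A. Networks and their symmetries

Let $L\ge2$, let $V_0,\dots,V_L$ carry reps of $G$, and let $\sigma_i:V_i\to V_i$ be equivariant non-linearities. Affine layers $A_ix=W_ix+b_i$ from $V_i$ to $V_{i+1}$ define a network through
$$z_1=A_0x,\qquad z_{i+1}=A_i\sigma_i(z_i),\qquad \Phi_A(x)=z_L .$$
The space $\mathcal H$ of all $A=(A_0,\dots,A_{L-1})$ has the norm $\|A\|^2=\sum_i(\|W_i\|_F^2+\|b_i\|^2)$. The group acts orthogonally on it by $(gA)_i=g\circ A_i\circ g^{-1}$. The orthogonal projection onto the fixed space $\mathcal H_G$ is $\Pi_GA=\int gA\,d\mu(g)$.

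An architecture is an affine subspace $\mathcal L\subseteq\mathcal H$ such that $\mathcal E=\mathcal L\cap\mathcal H_G$ is non-empty. Let $\Pi_{\mathcal L}$ be the orthogonal projection onto its tangent space $\mathrm T\mathcal L$. As in [1], we assume the *compatibility condition* $\Pi_{\mathcal L}\Pi_G=\Pi_G\Pi_{\mathcal L}$, which holds whenever $\mathcal L$ is $G$-invariant. We always write
$$X=\Pi_GA,\qquad Y=A-X,\qquad N=(1+\|A\|^2)^{1/2}.$$

**Fact A.** $\Phi_{gA}(x)=g\Phi_A(g^{-1}x)$.

This follows by induction over the layers [2].

**Fact B.** If $A\in\mathcal L$, then $X\in\mathcal E$, $Y\in\mathrm T\mathcal L$ and $\|Y\|=\operatorname{dist}(A,\mathcal E)$.

Indeed, write $A=E+B$ with $E\in\mathcal E$ and $B\in \mathrm T\mathcal L$. Compatibility gives $\Pi_GB\in\mathrm T\mathcal L$, and we have $X=E+\Pi_GB$ and $Y\perp\mathcal H_G$.

**Definition 1.** The *equivariance error* of $\Phi_A$ is
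$$\operatorname{err}(A)=\sup_{g\in G,\ \|x\|\le1}\|\Phi_A(gx)-g\Phi_A(x)\| .$$

By Fact A, this is also the supremum of $\|\Phi_{gA}(x)-\Phi_A(x)\|$ over the same set.

### B. Regularized training

We make the following assumptions.

- (i) The $\sigma_i$ are $C^2$, with bounded first and second derivatives.
- (ii) The loss $\ell(z,y)$ is non-negative and satisfies $\ell(gz,gy)=\ell(z,y)$. It is convex and $C^2$ in $z$, with Hessian at most $\beta I$. The loss and these derivatives are jointly continuous.
- (iii) The data distribution $\mathcal D$ has compact support.

They cover tanh, softplus and GELU networks with the square loss or cross-entropy. The *augmented risk* is
$$R^{\rm aug}(A)=\int\mathbb E_{\mathcal D}\,\ell(\Phi_A(gx),gy)\,d\mu(g).$$
We study the flow $\dot A=-\Pi_{\mathcal L}\nabla S(A)$, started at $A^0\in\mathcal L$, for
$$S(A)=R^{\rm aug}(A)+\frac\lambda2\|A\|^2+\frac\gamma2N^p\|Y\|^2. \tag{1}$$
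Here $\gamma>0$ and $\lambda,p\ge0$. The objective of [1] is the case $\lambda=p=0$.

Since $\frac d{dt}S=-\|\dot A\|^2$ and $S\geq0$, the Cauchy–Schwarz inequality gives the following.

**Fact C.** The flow exists for all $t\geq0$, $S$ is non-increasing along it, and $\|A(t)-A^0\|\le\sqrt{t\,S(A^0)}$.

### C. Attraction under uniform bounds

The main result of [1] concerns $\lambda=p=0$. It assumes that the third derivative of $R^{\rm aug}$ is uniformly bounded. It also assumes that the Hessian of $R^{\rm aug}$ is bounded below in the directions orthogonal to $\mathcal E$, uniformly over $\mathcal E$. Its conclusion is that $Y(t)\to0$ exponentially fast for large enough $\gamma$. Assumptions (i)–(iii) do not imply these bounds, and we will not use them.

## III. On the Limits of Regularization

We begin with an example that has the same group, activation and type of loss as the experiment in [1]. Let $G=\mathbb Z_4$ rotate $4\times4$ images. We describe an image by its four $2\times2$ quadrants, $x=(x^{(1)},\dots,x^{(4)})$. The network has $n$ filters $\varphi_k\in\mathbb R^{2\times2}$ applied with stride two, followed by tanh, sum pooling and a linear readout:
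$$\Phi_A(x)=\sum_{k=1}^na_k\sum_{j=1}^4\tanh\langle\varphi_k,x^{(j)}\rangle .$$
The group rotates each hidden feature map and acts trivially on the output. On the weights, it rotates the filters and fixes the $a_k$. Hence $\mathcal L$ is invariant, and the compatibility condition holds.

We use the orthonormal basis
$$e_0=\tfrac12\begin{pmatrix}1&1\\1&1\end{pmatrix},\quad e_1=\tfrac12\begin{pmatrix}1&1\\-1&-1\end{pmatrix},\quad e_2=\tfrac12\begin{pmatrix}1&-1\\1&-1\end{pmatrix},\quad e_3=\tfrac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$
A quarter turn maps these to $e_0$, $e_2$, $-e_1$ and $-e_3$. The training set consists of the two images
$$x_+=(2e_0,\,-e_0,\,0,\,0),\qquad x_-=(e_0+e_1,\ e_0-e_1,\ -e_0,\ -e_0),$$
with labels $+1$ and $-1$. The loss is the cross-entropy $\ell(z,y)=\log(1+e^{-yz})$.

**Theorem 1 (The weights become equivariant but the network does not).** *Train this network with $\lambda=p=0$ and any $\gamma>0$.*

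1. *For every $n$ and Lebesgue almost every $A^0$, we have $R^{\rm aug}(A(t))\to0$ and $\operatorname{dist}(A(t),\mathcal E)\to0$.*
2. *If $n=1$, then $\operatorname{err}(A(t))\to\infty$ for almost every $A^0$.*
3. *For every $n$, if the initial $a_k$ and filter entries are i.i.d. centered Gaussians, then $\liminf_{t\to\infty}\mathbb P(\operatorname{err}(A(t))>B)\ge3/4$ for every $B$. In particular, the expected error tends to infinity.*

The idea is that $x_+$ makes the readout grow without bound. This eventually overpowers any fixed $\gamma$, and lets the network fit $x_-$ with ever smaller non-equivariant weights.

*Proof.* Write $\varphi_k=w_ke_0+\sum_{i=1}^3\eta_{ki}e_i$. Every parameter occurs four times in the layer matrices, so
$$\|A\|^2=4\sum_k(a_k^2+\|\varphi_k\|^2),\qquad \|Y\|^2=4\sum_{k,i}\eta_{ki}^2 .$$
Define
$$q(w,\eta)=2\tanh w-\tanh(w+\eta)-\tanh(w-\eta).$$
The addition formulas give
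$$q=2\tanh w\,\frac{\cosh2\eta-1}{\cosh2w+\cosh2\eta},\qquad \partial_\eta q=\frac{4\sinh2w\,\sinh2\eta}{(\cosh2w+\cosh2\eta)^2}. \tag{2}$$
Put
$$f_{k0}=\tanh2w_k-\tanh w_k=\frac{\tanh w_k}{\cosh2w_k},\qquad f_{ki}=q(w_k,\eta_{ki})\quad(i=1,2),$$
and $u_i=\sum_ka_kf_{ki}$. All four rotations of $x_+$ have margin $y\Phi_A(x)=u_0$. Two rotations of $x_-$ have margin $u_1$, and two have margin $u_2$. With
$$\psi_0=\frac1{8(1+e^{u_0})},\qquad\psi_i=\frac1{16(1+e^{u_i})}\quad(i=1,2),$$
the flow is therefore
$$\dot a_k=\sum_{i=0}^2\psi_if_{ki},\qquad \dot w_k=a_k\sum_{i=0}^2\psi_i\,\partial_wf_{ki},\qquad \dot\eta_{ki}=a_k\psi_i\,\partial_\eta q(w_k,\eta_{ki})-\gamma\eta_{ki}\quad(i=1,2), \tag{3}$$
together with $\dot\eta_{k3}=-\gamma\eta_{k3}$. Since $S$ is non-increasing, all $\eta_{ki}$ stay bounded.

*Step 1: a single channel.* As a function of $w_k$, each $f_{ki}$ is a non-negative multiple of $h_s(w)=\tanh w/(\cosh2w+s)$, where $s\geq0$ stays bounded along the trajectory. We have
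$$\frac{h_s'(w)}{h_s(w)}=\frac2{\sinh2w}-\frac{2\sinh2w}{\cosh2w+s}. \tag{4}$$
Uniformly for bounded $s$, this is positive for small $w>0$ and negative for large $w$. Its modulus is at most $2$ when $|w|\ge1$.

Suppose that $a_kw_k>0$ at some time. The map $(a_k,w_k)\mapsto(-a_k,-w_k)$ is a symmetry of (3), so we may take both to be positive. As long as they remain so, $a_k$ increases, and by (4), $\dot w_k$ is positive for small $w_k$ and negative for large $w_k$. Hence $a_k$ increases forever and $w_k$ stays in a compact subset of $(0,\infty)$.

Otherwise $a_kw_k\le0$ at all times. All terms of $\dot a_k$ have the sign of $w_k$, so $a_k^2$ is non-increasing. When $|w_k|\ge1$, (4) gives
$$|\dot w_k|\le2|a_k||\dot a_k|=-\tfrac d{dt}a_k^2 .$$
Thus both $a_k$ and $w_k$ are bounded.

Let $I=\{k:|a_k(t)|\to\infty\}$. We have shown that all channels outside $I$ are bounded. For $k\in I$, we may assume that eventually $a_k$ increases to $+\infty$ and $w_k$ stays in a compact subset of $(0,\infty)$.

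*Step 2: $I$ is almost always non-empty.* If $I=\emptyset$, the trajectory is bounded, so its limit points are stationary. At a stationary point, $\dot a_k=0$ forces $w_k=0$. Then $\dot w_k=0$ forces $a_k=0$, because $\partial_wf_{k0}=1$ and $\partial_wf_{ki}\ge0$ there. Finally $\eta_{ki}=0$. So the trajectory converges to the origin.

The linearization of (3) at the origin is
$$\dot a_k=w_k/16,\qquad \dot w_k=a_k/16,\qquad \dot\eta_{ki}=-\gamma\eta_{ki}.$$
This is hyperbolic, with $n$ unstable directions. By the stable manifold theorem [14], the points attracted to the origin form an immersed manifold of codimension $n$, which is a null set. We discard it, together with the invariant hyperplanes $\eta_{ki}=0$.

*Step 3: the risk tends to zero.* Below, $c$ and $C$ are positive constants depending on the trajectory, and $t$ is large. Step 1 gives $u_0\to\infty$. For $i=1,2$, put
$$Z_i=\sum_{k\in I}a_k\eta_{ki}^2>0 .$$
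For $k\in I$, (2) shows that both $q(w_k,\eta_{ki})$ and $\eta_{ki}\partial_\eta q(w_k,\eta_{ki})$ lie between $c\eta_{ki}^2$ and $C\eta_{ki}^2$. The other channels contribute a bounded amount to $u_i$. Using also $\dot a_k\geq0$ for $k\in I$, we obtain
$$cZ_i-C\le u_i\le CZ_i+C,\qquad \dot Z_i\ge2\Big(c\,\psi_i\min_{k\in I}a_k-\gamma\Big)Z_i. \tag{5}$$
Fix $B>0$. Whenever $Z_i\le B$, $\psi_i$ is bounded below by a positive constant. Since $\min_{k\in I}a_k\to\infty$, after some time we have $\dot Z_i\ge Z_i$ whenever $Z_i\le B$. Thus $Z_i$ eventually exceeds $B$ and stays above it. Hence $Z_i\to\infty$, so $u_i\to\infty$ and $R^{\rm aug}\to0$.

*Step 4: the distance tends to zero.* Fix $\varepsilon>0$ and $i\in\{1,2\}$, and note that $|\partial_\eta q|\le2$. For $k\notin I$, we have $a_k\psi_i\to0$. For $k\in I$ and $|\eta_{ki}|\ge\varepsilon$, (5) gives
$$a_k\psi_i\le Ca_ke^{-c\varepsilon^2a_k},$$
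and the right-hand side tends to zero. So after some time, $\frac d{dt}|\eta_{ki}|\le-\gamma\varepsilon/2$ whenever $|\eta_{ki}|\ge\varepsilon$. As $\eta_{k3}$ decays exponentially, $Y\to0$. This proves part 1.

*Step 5: the error diverges.* For $i=1,2$, the image $(e_i,0,0,0)$ has norm one and output
$$o_i=\sum_ka_k\tanh\eta_{ki}.$$
Its half turn has output $-o_i$, so $\operatorname{err}(A)\ge2|o_i|$. Since the $\eta_{ki}$ are bounded,
$$\tau_i:=\max_k|a_k\tanh\eta_{ki}|\ge cZ_i\to\infty .$$
For $n=1$ we have $|o_i|=\tau_i$, which proves part 2.

For part 3, note that changing the sign of any one $\eta_{ki}$ preserves both (3) and the initial law. Condition on all the initial data except the signs of the $\eta_{k1}$ and $\eta_{k2}$. Then $\tau_1(t)$ and $\tau_2(t)$ are fixed, and $o_1(t)$ and $o_2(t)$ are independent sums with uniformly random signs. Whatever the other signs are, at least one of the two signs of the largest term gives $|o_i|\ge\tau_i$. Hence $\operatorname{err}(A(t))\ge2\min(\tau_1,\tau_2)$ with probability at least $3/4$. This minimum tends to infinity almost surely. ∎

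*Remark 1.* Theorem 1 does not contradict [1]. On $\mathcal E$, the second derivative of $R^{\rm aug}$ with respect to $\eta_{k1}$ is $\frac14a_k\tanh''(w_k)$, which is not bounded below. The exponential rate of [1] also fails for every $\gamma$: since $Z_1\to\infty$ and $a_k=O(\sqrt t)$ by Fact C, we have $t^{1/4}\|Y(t)\|\to\infty$.

*Remark 2.* For $n=1$, the network ends up assigning an image and its half turn to opposite classes, with confidence tending to one. Both the training loss and the distance to $\mathcal E$ nevertheless tend to zero.

## IV. On the Required Strength of Regularization

We return to general networks. The example suggests two remedies: let the penalty grow with the weights ($p>0$), or keep the weights small ($\lambda>0$). One number governs both. From now on, let
$$\nu=2L-3,\qquad 0\le p\le\nu,\qquad0\le\lambda\le1,$$
and define the *effective strength*
$$\Gamma=\gamma\,\lambda^{(\nu-p)/2},$$
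with the convention $0^0=1$. The objective of [1] has $\Gamma=0$ for every $\gamma$.

We need two lemmas. Primes on $\Phi_A$ denote derivatives with respect to $A$. Inputs range over a fixed ball around the origin that contains the data and the unit ball.

**Lemma 1.** *There is a constant $K$ such that, for all $A\in\mathcal H$,*
$$\|\Phi_A(x)\|\le KN^L,\qquad\|\Phi_A'(x)\|\le KN^{L-1},\qquad\|\Phi_A''(x)\|\le KN^{\nu}.$$

*Proof.* Differentiate along a unit vector of $\mathcal H$ whose layers $\tilde A_i$ have linear parts $\tilde W_i$. Then $z_1'=\tilde A_0x$, $z_1''=0$, and
$$z_{i+1}'=\tilde A_i\sigma_i(z_i)+W_i\sigma_i'(z_i)z_i',$$
$$z_{i+1}''=2\tilde W_i\sigma_i'(z_i)z_i'+W_i\sigma_i''(z_i)[z_i',z_i']+W_i\sigma_i'(z_i)z_i'' .$$
By (i) and induction, $z_i=O(N^i)$, $z_i'=O(N^{i-1})$ and $z_i''=O(N^{2i-3})$. ∎

The segment from $A$ to $gA$ has length at most $2\|Y\|$ and lies in the ball of radius $\|A\|$. Hence, as in [7], [8],
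$$\operatorname{err}(A)\le2KN^{L-1}\|Y\|. \tag{6}$$
This suggests that $\|Y\|^2$ should be weighted by $N^{2L-2}$. The next lemma shows that augmentation saves one power of $N$. It builds on the known principle that averaging a model over the group cannot increase a convex risk [15], [5].

We write $\mathbb E$ for expectation over the augmented data and $\nabla\ell$ for the gradient in the first argument. Put $\kappa(A)=\mathbb E\|\nabla\ell(\Phi_A(x),y)\|$.

**Lemma 2.** *For every $A\in\mathcal H$,*
$$\langle\nabla R^{\rm aug}(A),Y\rangle\ge-K\kappa(A)N^\nu\|Y\|^2 .$$

*Proof.* Let $\overline\Phi_A=\int\Phi_{gA}\,d\mu(g)$. Under $\mu$, the vector $gA-A=gY-Y$ has mean $-Y$ and mean squared norm $2\|Y\|^2$. Taylor's formula at $A$ and Lemma 1 therefore give
$$\|\overline\Phi_A(x)-\Phi_A(x)+\Phi_A'(x)Y\|\le KN^\nu\|Y\|^2. \tag{7}$$
By Fact A and the invariance of the loss and the augmented data, $R^{\rm aug}(gA)=R^{\rm aug}(A)$. Convexity of the loss then yields
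$$\mathbb E\langle\nabla\ell(\Phi_A(x),y),\,\Phi_A(x)-\Phi_{gA}(x)\rangle\ge R^{\rm aug}(A)-R^{\rm aug}(gA)=0 .$$
Integrate over $g$, and use (7) to replace $\Phi_A-\overline\Phi_A$ by $\Phi_A'Y$. ∎

**Theorem 2 (Large effective strength gives equivariance).** *Assume (i)–(iii). For every $r>0$ there is a constant $\Gamma_+$, independent of $\gamma$, $\lambda$ and $p$, with the following property. If $\Gamma\ge\Gamma_+$, every trajectory with $\|A^0\|\le r$ or $S(A^0)\le r$ satisfies*
$$\operatorname{dist}(A(t),\mathcal E)\le e^{-\gamma t/2}\operatorname{dist}(A^0,\mathcal E),\qquad\operatorname{err}(A(t))=O(e^{-\gamma t/4})\quad(t\to\infty).$$
*If $p=\nu$ and $\|\nabla\ell\|\le\kappa_0$ everywhere, the same holds for every $A^0\in\mathcal L$ as soon as $\gamma\ge2K\kappa_0$.*

*Proof.* By Fact C, $N=O(\sqrt{1+t})$ along each trajectory. By (6), it is thus enough to prove the bound on the distance.

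Split $S=F+P$, where $P=\frac\gamma2N^p\|Y\|^2$. Then
$$\nabla P=\gamma N^pY+\tfrac{\gamma p}2N^{p-2}\|Y\|^2A .$$
Since $Y\in\mathrm T\mathcal L$ and $\langle A,Y\rangle=\|Y\|^2\geq 0$, Lemma 2 gives
$$\frac d{dt}\frac{\|Y\|^2}2=-\langle\nabla S(A),Y\rangle\le-\big(\gamma-K\kappa(A)N^{\nu-p}\big)N^p\|Y\|^2 .$$
By Grönwall's inequality, the bound on the distance holds for as long as
$$K\kappa(A)N^{\nu-p}\le\gamma/2. \tag{8}$$
This proves the last statement.

For the general statement, let $F_*$ be a constant to be chosen, and put
$$\Gamma_+=\max\Big\{1,\ 2K\sqrt{2\beta F_*}\,(1+2F_*)^{\nu/2}\Big\}.$$
Suppose that $F(A)\le F_*$. Assumption (ii) implies $\|\nabla\ell\|^2\le2\beta\ell$, so $\kappa(A)\le\sqrt{2\beta F_*}$. Moreover $\lambda N^2\le1+2F_*$, so
$$\Gamma N^{\nu-p}=\gamma(\lambda N^2)^{(\nu-p)/2}\le\gamma(1+2F_*)^{\nu/2}.$$
Thus (8) holds when $\Gamma\ge\Gamma_+$. It remains to choose $F_*$ so that $F$ never exceeds it. If $S(A^0)\le r$, any $F_*\ge r$ will do.

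Suppose instead that $\|A^0\|\le r$, and let $[0,T]$ be an interval on which $F\le F_*$. The constants below depend on $r$, but not on $F_*$, $T$, $\gamma$, $\lambda$ or $p$. Since $\gamma\ge\Gamma\ge1$, we have $S(A^0)\le C\gamma$, so $N^2\le C(1+\gamma t)$ by Fact C. Lemma 1 and (ii) give $\|\nabla F\|\le CN^{2L-1}$, and we also have $\|\nabla P\|\le C\gamma N^{\nu}\|Y\|$. On $[0,T]$ we know that $\|Y\|\le re^{-\gamma t/2}$. Therefore
$$\dot F=-\|\Pi_{\mathcal L}\nabla F\|^2-\langle\Pi_{\mathcal L}\nabla F,\nabla P\rangle\le C\gamma(1+\gamma t)^{2L-2}e^{-\gamma t/2}.$$
The integral of the right-hand side over $[0,\infty)$ is a constant $C_1$ independent of $\gamma$. Also $F(A^0)\le C_2$. Take $F_*=r+C_1+C_2$. Then $F\le C_1+C_2<F_*$ on $[0,T]$, and by continuity $F$ never reaches $F_*$. ∎

*Remark 3.* For entrywise tanh, the proof of Lemma 1 gives a $K$ that depends only on $L$ and the radius of the inputs. For cross-entropy, $\kappa_0=\sqrt2$. With $p=2L-3$ and $\lambda=0$, a single $\gamma$ therefore works for all groups, widths, initializations and data sets of that radius. The gradient of this penalty vanishes on $\mathcal E$, so it leaves the equivariant dynamics unchanged, unlike weight decay.

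## V. Comparing Different Values of $\Gamma$

We now show that $\Gamma$ is the right quantity. The failure is not tied to the group or the hidden reps of Section III.

Let $G$ be any non-trivial compact group. Let $U_1$ be a rep of dimension $m\ge2$ without non-zero fixed vectors, which exists by the Peter–Weyl theorem. Let $n>m$, and give all hidden spaces the same permutation rep on $\mathbb R^n$. This rep is arbitrary. For finite $G$ it may be a multiple of the regular rep. Let $\sigma$ be any non-affine function satisfying (i), applied entrywise.

We take the fully connected architecture $\mathcal L=\mathcal H$ of any depth $L\geq2$. The output space is $\mathbb R$ with the trivial rep. The input space is the orthogonal sum $V_0=U_0\oplus U_1$, where $G$ acts trivially on $U_0=\mathbb R^{n-1}$.

An input is drawn by choosing $j\in\{0,1\}$ uniformly and then $x$ uniformly in the unit ball of $U_j$. We use either $y=\|x\|^2$ with the square loss, or $y=\pm1$ with log-odds $\|x\|^2$ and cross-entropy. In both cases, the data are invariant and the best prediction is $\|x\|^2$. Let $R_*$ be its risk.

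**Theorem 3 (Small effective strength does not).** *In this setting, there are $c,\delta>0$, independent of $\gamma$, $\lambda$ and $p$, with the following property. If $\lambda\le c$ and $\Gamma\le c$, the open set*
$$\Omega=\{A:S(A)<R_*+\delta\}$$
*is non-empty, and every trajectory starting in it has $\operatorname{err}(A(t))\ge\delta$ for all $t$. If moreover $\lambda=0$, then $\Omega$ contains points arbitrarily close to $\mathcal E$.*

In particular, if $\lambda=0$ and $p<2L-3$, the conclusion holds for every $\gamma$.

*Proof.* *Step 1: a small risk forces a large error.* Let $f=\Phi_A$, $e=\operatorname{err}(A)$ and $d=\dim V_0$. Suppose that $e\le1/(256(d+2))$.

Since $d>n$, there is a unit vector $v\in\ker W_0$, and $f$ is constant along $v$. Comparing $f$ with $f\circ g^{-1}$ at both points gives
$$|f(x+s\,gv)-f(x)|\le2e \tag{9}$$
whenever $x$ and $x+s\,gv$ lie in the unit ball.

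Write $v=v_0+v_1$ with $v_j\in U_j$. By Carathéodory's theorem, $v_0=\int gv\,d\mu(g)$ is a convex combination of at most $d+1$ points of the orbit of $v$. Choose $j$ with $\|v_j\|\ge1/2$, and put $h=v_j/(8\|v_j\|)$. Since $v_1=v-v_0$, the vector $h$ is a linear combination of at most $d+2$ orbit points, with coefficients of total modulus at most $1/2$. Applying (9) one term at a time, we get
$$|f(x\pm h)-f(x)|\le2(d+2)e\le\tfrac1{128}\qquad\text{for }\|x\|\le\tfrac12 .$$
Hence $|f(x+h)+f(x-h)-2f(x)|\le1/64$. The same second difference of $\|\cdot\|^2$ equals $2\|h\|^2=1/32$. So $f$ differs from $\|\cdot\|^2$ by at least $1/256$ at one of the points $x$ and $x\pm h$.

Let $Q$ be the set of points in the unit ball of $U_j$ where the difference is at least $1/256$. Three translates of $Q$ cover the ball of radius $1/2$ in $U_j$, so $Q$ has probability at least $2^{-n}/6$. By strict convexity and compactness, a prediction that is off by at least $1/256$ has a conditional excess loss of at least some $c_0>0$. Thus $R^{\rm aug}(A)\ge R_*+c_02^{-n}/6$.

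With $\delta=\min\{1/(256(d+2)),\ c_02^{-n}/6\}$, we have shown that
$$R^{\rm aug}(A)<R_*+\delta\quad\Longrightarrow\quad\operatorname{err}(A)\ge\delta .$$
Since $R^{\rm aug}\le S$ and $S$ is non-increasing, the claim about trajectories follows.

*Step 2: a small risk needs only a small penalty.* We use the classical device of extracting the identity and the square from an activation by finite differences; see, e.g., [16].

As $\sigma$ is not affine, $\sigma'$ is strictly monotone on an interval where $\sigma''\neq0$. So there is a $b$ with $\sigma'(b)\ne0$ and $\sigma''(b)\neq0$. Let $\mathbf 1\in\mathbb R^n$ be the vector of ones. Choose a linear map $T:V_0\to\mathbf 1^\perp$ that is isometric on each of $U_0$ and $U_1$. For $M\ge1$, define $A^M$ by
$$\begin{aligned}
A_0x&=b\mathbf 1+M^{-\nu/2}Tx,\\
A_iu&=b\mathbf 1+\frac M{\sigma'(b)}\big(u-\sigma(b)\mathbf 1\big)\qquad(1\le i\le L-2),\\
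A_{L-1}u&=\frac{2M}{\sigma''(b)}\big\langle\mathbf 1,\,u-\sigma(b)\mathbf 1\big\rangle .
\end{aligned} \tag{10}$$
Everything except the term $M^{-\nu/2}T$ is equivariant, whatever the permutation rep. Hence $\|Y\|^2=O(M^{-\nu})$ and $N=O(M)$.

Write $z_i=b\mathbf 1+\xi_i$. For $i\le L-2$, Taylor's formula gives $\xi_{i+1}=M\xi_i+O(M\|\xi_i\|^2)$. By induction, uniformly on the unit ball,
$$\xi_i=M^{i-L+1/2}\big(Tx+O(M^{-3/2})\big),\qquad 1\le i\le L-1 .$$
Thus $\xi:=\xi_{L-1}=M^{-1/2}Tx+O(M^{-2})$. Since $Tx\perp\mathbf 1$,
$$\Phi_{A^M}(x)=\frac{2M\sigma'(b)}{\sigma''(b)}\langle\mathbf 1,\xi\rangle+M\|\xi\|^2(1+o(1))\longrightarrow\|Tx\|^2$$
uniformly as $M\to\infty$. On the data, $\|Tx\|^2=\|x\|^2$. Therefore
$$S(A^M)\le R_*+\omega(M)+C\lambda M^2+C\gamma M^{p-\nu}, \tag{11}$$
where $\omega(M)\to0$, and neither $\omega$ nor $C$ depends on $\gamma$, $\lambda$ or $p$.

Fix $\theta\in(0,1]$ with $C\theta^2<\delta/3$. If $\lambda>0$, take $M=\theta\lambda^{-1/2}$. The last term of (11) is then at most $C\theta^{-\nu}\Gamma$. For small enough $c$, we have $M\ge1$ and each of the last three terms is below $\delta/3$, so $A^M\in\Omega$.

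If $\lambda=0$, then $\gamma M^{p-\nu}\to\Gamma$ as $M\to\infty$. So $A^M\in\Omega$ for all large $M$, and $\operatorname{dist}(A^M,\mathcal E)\to0$. ∎

For the ordinary quadratic penalty, the two theorems determine the threshold up to a constant factor.

**Corollary 1.** *Let $p=0$ in the setting of Theorem 3. There are $c,C,\delta>0$ such that, for $0<\lambda\le c$,*

1. *if $\gamma\ge C\lambda^{-(L-3/2)}$, every global minimizer of $S$ lies in $\mathcal E$;*
2. *if $\gamma\le c\,\lambda^{-(L-3/2)}$, every global minimizer of $S$ has equivariance error at least $\delta$.*

*Part 1 holds for every network and task satisfying (i)–(iii).*

*Proof.* Minimizers exist because $S$ is coercive. Fix $E\in\mathcal E$. A minimizer is stationary and satisfies $S\le R^{\rm aug}(E)+\frac12\|E\|^2=:r$. Theorem 2 therefore gives part 1. Every minimizer lies in $\Omega$ when $\Omega$ is non-empty, which gives part 2. ∎

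*Remark 4.* With $p=0$, the regularizer is $\frac\lambda2\|X\|^2+\frac{\lambda+\gamma}2\|Y\|^2$. This is the two-parameter penalty of [8], which is closely related to the prior of [6]. One might expect a large ratio between the two coefficients to enforce equivariance. Corollary 1 shows that what matters is the *product* $\gamma\lambda^{L-3/2}$. For $\gamma=\lambda^{-1/4}$ and $\lambda\to0$, both $\gamma$ and the ratio diverge, yet all minimizers have error at least $\delta$.

*Remark 5.* It is suggested in [1, Remark 1] that augmentation may lower the required $\gamma$. We can now quantify the worst-case saving: it is a factor of order $\sqrt\lambda$. Let $p=0$, and replace $R^{\rm aug}$ in (1) by the non-augmented risk. At a minimizer, $\lambda N^2$ and $\gamma\|Y\|^2$ are bounded, so (6) gives
$$\operatorname{err}(A)^2=O\big(1/(\gamma\lambda^{L-1})\big).$$
Thus $\gamma\gg\lambda^{-(L-1)}$ gives approximate equivariance.

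This order is also necessary. Take $V_0=U_1$, one-dimensional trivial hidden and output reps, the square loss, and the two samples $(0,0)$ and $(v,1)$ with $\|v\|=1$. These agree with the invariant target $\|x\|^2$. Let $\lambda\to0$ with
$$\gamma\lambda^{L-3/2}\to\infty,\qquad\gamma\lambda^{L-1}\to0 .$$
With augmentation, the minimizers eventually lie in $\mathcal E$, by Corollary 1.

Without it, replace the first and last layers in (10) by
$$A_0x=b+M^{1-L}\langle v,x\rangle,\qquad A_{L-1}u=M(u-\sigma(b))/\sigma'(b).$$
The same Taylor expansion shows that the output tends to $\langle v,x\rangle$, which fits both samples. For $M=(\gamma/\lambda)^{1/(2L)}\to\infty$, both penalties are $O((\gamma\lambda^{L-1})^{1/L})$. So the minimal value tends to zero, and minimizers satisfy
$$\Phi_A(v)-\Phi_A(0)\to1,\qquad N^\nu\|Y\|^2=\frac{(\lambda N^2)^{\nu/2}\,\gamma\|Y\|^2}{\Gamma}\to0 .$$
Expanding $\Phi_{X+gY}$ at $X$ and averaging over $g$ gives $|\overline\Phi_A-\Phi_X|\le KN^\nu\|Y\|^2\to0$ on the unit ball. The function $\Phi_X$ is constant, since $U_1$ has no non-zero fixed vectors. Also $\overline\Phi_A(0)=\Phi_A(0)$. Hence $\Phi_A(v)-\overline\Phi_A(v)\to1$, and so $\liminf\operatorname{err}(A)\ge1$.

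## VI. Conclusion

Convergence of the weights to the equivariant subspace does not imply that a network becomes equivariant. For a simple CNN, the error diverges under every fixed strength of the quadratic penalty. For smooth networks with $L$ layers, the worst case is governed by $\Gamma=\gamma\lambda^{(2L-3-p)/2}$. Large $\Gamma$ gives exponential convergence of both the distance and the error, without uniform bounds on derivatives of the risk. For small $\Gamma$ and $\lambda$, the error can stay bounded away from zero.

Several questions remain. Our negative results use tasks that the networks in $\mathcal E$ cannot fit, and tasks that they can fit may need much less regularization. We do not know whether the probability $3/4$ in Theorem 1 can be raised to one for several channels. Finally, our proofs do not cover ReLU networks or stochastic gradient descent.
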